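\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FIX}{\mathrm{OPT}^{\mathrm{fix}}}

\title{Hierarchical Absorption: The Regret--Communication Trade-off\\ of Heterogeneous Bandits on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a network each solve a stochastic bandit problem on their own subset of arms, and can lower their group regret by communicating. We determine the minimax trade-off between regret and communication, up to polylogarithmic factors, for every network, every placement of arms and every horizon. It is given by an explicit family of packing linear programs. One protocol, Hierarchical Absorption, attains it for all placements at once, although no agent knows which arms the others hold. The lower bound applies to arbitrary interactive protocols. Its worst case ranges over the rewards and over which of an agent's arms are actually present. For fixed, public arm sets of size between $2$ and $\kappa$ it loses a further factor $\widetilde O(\kappa)$, and for general fixed sets the minimax regret is NP-hard to approximate within a polynomial factor. We also determine the minimax regret under arbitrary per-link bandwidth limits.
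\end{abstract}

\section{Introduction}

Learners with overlapping options can save exploration by exchanging what they observe. On a network, this exchange takes time and occupies links. Lee, Schmid and Yun~\cite{LSY} formulated the resulting problem: each node of a graph plays a stochastic bandit with its own set of arms, and the group wants small total regret with little communication. They analysed flooding and proposed Flooding with Absorption (\textsc{FwA}), in which a message stops at the first agent that owns its arm. Both protocols send a number of messages linear in the horizon, and the accompanying lower bound does not involve the network. That paper asks for lower bounds that reflect the topology and the placement of arms, and for a minimax lower bound. The question underneath is this: \emph{given a network and a placement of arms, which combinations of regret and communication can be achieved?}

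More is known when all $N$ agents have the same $K$ arms. With a central server, $\widetilde\Theta(N)$ bits are necessary and sufficient for near-centralized regret~\cite{WHCW}, and gap-dependent guarantees are possible with communication independent of the horizon~\cite{Yang23}. Barnea, Lancewicki and Mansour~\cite{BLM} obtain diameter-free individual regret on general graphs, also with short messages. Different arm sets were studied in~\cite{Yang22} and, on directed networks, in~\cite{MC}. Blanchard and Goyal~\cite{BG} give placement-dependent minimax bounds for the worst-off group when observations are shared freely. Communication lower bounds are known in the server model for contextual linear bandits~\cite{ALGY} and, through set disjointness, for best-arm identification with agent-dependent means~\cite{KZ}. None of these results identifies the trade-off for a given network and placement.

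\medskip\noindent\emph{Contributions.}
We answer the minimax form of the question up to polylogarithmic factors. Give each link an arbitrary price per bit. We define a quantity $\Phi$, computable within a factor two in polynomial time, and show that the optimal sum of regret and communication price is $\widetilde\Theta(\Phi)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Varying the price traces out the whole regret--communication frontier (Corollary~\ref{cor:frontier}). Linear programming duality then gives the minimax regret under hard bandwidth limits (Theorem~\ref{thm:band}). Our benchmark lets an adversary privately remove arms from agents. Theorems~\ref{thm:fixed} and~\ref{thm:hard} show what remains true without this, and what does not.

Guarantees of this type are called \emph{universal optimality} in distributed computing~\cite{HWZ21}, and we borrow two tools from that area. These are the mixture metric and its partial hierarchies, due to Haeupler, Hershkowitz and Zuzic~\cite{HHZ}, and moving cuts~\cite{DS,HWZ20}. We also use the information-complexity proof for set disjointness~\cite{BJKS}. The new ingredients are the quantity $\Phi$, a local rule for how far each observation should travel, and a single prior that is hard for all regions of the network at once, even though the agents can sample the unknown means themselves.

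\section{System Model}

There are $N$ agents on a connected undirected graph $\gG$, and $K$ arms with common labels. Agent $v$ owns the arms in $\gK_v\subseteq[K]$. We call $\bK=(\gK_v)_v$ the \emph{placement}. An agent with $\gK_v=\emptyset$ only relays messages. An agent with $|\gK_v|\ge2$ is a \emph{learner}, and $N_0\ge 1$ is the number of learners. Pulls of arm $a$ give independent samples from a $1$-sub-Gaussian distribution with mean $\mu_a\in[0,1]$.

In each round $t\le T$, an agent pulls an arm $a^v(t)\in\gK_v$, sends a finite and possibly empty bit string to each neighbor, and receives its neighbors' strings. Local computation and shared randomness are free. Let $B_e$ be the expected number of bits sent over link $e$. Given prices $w_e\ge0$, the \emph{group regret}, the \emph{communication price} and the \emph{cost} are
\[
R=\E\sum_{v:\gK_v\neq\emptyset}\ \sum_{t\le T}\Big(\max_{a\in\gK_v}\mu_a-\mu_{a^v(t)}\Big),\qquad B_w=\sum_e w_eB_e,\qquad J=R+B_w .
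\]

\begin{definition}
An \emph{instance under $\bK$} consists of reward distributions and actual arm sets $\gK'_v\subseteq\gK_v$, where $\gK'_v$ is revealed only to $v$ and regret is measured against $\gK'_v$. Let $\OPT_w(\bK,T)$ be the infimum over protocols of the worst cost on such instances. Let $\FIX_w(\bK,T)$ be the same value when always $\gK'_v=\gK_v$. In both cases the protocol may be tailored to $\gG,w,\bK$ and $T$.
\end{definition}

If $\gK_v=[K]$ for all $v$, then $\OPT$ is simply the minimax cost over all heterogeneous problems on $\gG$. For general $\bK$, it bounds from below every guarantee that is monotone in the arm sets, for any protocol whose agents start out knowing only their own arms.

Throughout, $L=\lceil\log_2(2NKT)\rceil$ and $g(z)=\min\{z,\sqrt z\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $L$. Entropy is measured in nats.

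\section{Pooled Elimination}\label{sec:learn}

We first fix the learning rule, a variant of successive elimination~\cite{EMM}. It reduces the bandit problem to a static problem of grouping observations.

Time is divided into \emph{slots}. A slot with parameter $h$ lasts $\Lambda h$ rounds, where $\Lambda\ge2$ is a fixed integer. The first $L^2+1$ slots have $h=1$, the next $L^2+1$ have $h=2$, then $h=4$, and so on. There are $O(L^3)$ slots, all with $h\le T$.

Learner $v$ keeps an active set $A_v$, initially its arm set. For each arm it keeps a level $j_a$ and an estimate $\hat\mu_a$, both initially $0$. Put $r(j)=c\sqrt L\,2^{-j/2}$ for a large constant $c$. A slot proceeds as follows.
\begin{enumerate}
\item Let $W_v$ be the set of arms of lowest level in $A_v$. In every round of the slot, $v$ pulls an independent uniform arm from $W_v$. It gives each $a\in W_v$ the \emph{mass} $x_{v,a}=h\,2^{-\lceil\log_2|W_v|\rceil}$. Other arms have mass $0$.
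\item A \emph{pool} is an arm $a$ together with a set of learners. Its \emph{report} consists of their total mass on $a$ and the number and sum of their rewards from $a$ in the first $h$ rounds. In the remaining rounds, a \emph{pooling rule} forms pools, as a function of $x$ alone, and delivers each report to the pool's members.
\item For $a\in W_v$, let $z_{v,a}$ be the largest mass of a report on $a$ that $v$ received, or $0$ if there is none. If $\lfloor\log_2z_{v,a}\rfloor>j_a$, then $v$ raises $j_a$ to this value and sets $\hat\mu_a$ to that report's average reward, clipped to $[0,1]$ (or to $0$ if it has no samples).
\item Agent $v$ deletes each $a\in A_v$ with $\hat\mu_a+r(j_a)<\hat\mu_b-r(j_b)$ for some $b\in A_v$.
\end{enumerate}
Each reward is first rounded at random, without bias, to an adjacent integer. Reward sums are sent modulo $2^{L+2}$. Thus a report has $O(L)$ bits, and reports are merged by addition.

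An \emph{$h$-allocation} is a vector $x_{v,a}\ge0$, indexed by learners $v$ and arms $a\in\gK_v$, with $\sum_ax_{v,a}\le h$ for every $v$. The masses in a slot form an $h$-allocation. The \emph{loss} of the slot is $\sum_{v,a}x_{v,a}\min\{1,z_{v,a}^{-1/2}\}$.

\begin{lemma}\label{lem:learn}
If every completed slot has loss at most $D$, then $R=O(\Lambda L^5)(N_0+D)$.
\end{lemma}

The proof is in Appendix~\ref{app:upper}.

\section{A Near-Optimal Protocol on Every Network: Hierarchical Absorption}

When pools are disjoint, a pool of mass $z$ contributes $g(z)$ to the loss. This suggests a rent-or-buy rule: keep forwarding a packet while the regret at stake, $g(z)$, can pay for the next leg of its trip, and absorb it otherwise.

For $h,\rho>0$, let $d_{h,\rho}$ be the shortest-path metric in which link $e$ has length $1/h+w_e/\rho$. This is the mixture metric of~\cite{HHZ}. A path of length at most $1$ has at most $h$ hops and price at most $\rho$. A node is \emph{$\delta$-padded} in a partition if its closed ball of radius $\delta$ lies in one part.

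\begin{fact}[{\cite{Bartal}; see also \cite[Lemma 4]{HHZ}}]\label{fact:pad}
Every metric on $N$ points has a random partition into parts of diameter at most $1$ such that, for every $\delta>0$, each point is $\delta$-padded with probability $1-O(\delta\log 2N)$. It can be sampled in polynomial time.
\end{fact}

\noindent\emph{Preprocessing.}
Fix an integer $1\le h\le T$ and put $\rho_\ell=2^\ell/(2K)$, so that $\rho_L\ge NT$. For $\ell=1,\dots,L$, draw a partition for $d_{h,\rho_\ell}$. The \emph{level-$\ell$ cells} are the parts of the common refinement of partitions $\ell,\dots,L$. Level-$0$ cells are single nodes. Each cell has an arbitrary member as its leader. We call this nested family a \emph{hierarchy}.

For a suitable $\delta_0=\Theta(L^{-2})$, each node is $\delta_0$-padded in all $L$ partitions with probability at least $1/2$. Draw $L$ independent hierarchies. With probability at least $1/2$, every node has this property in one of them. Fix such an outcome, and give each node one such hierarchy as its \emph{home}. Since $d_{h,\rho_\ell}$ is nonincreasing in $\ell$, for every $\ell\ge1$,
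\begin{equation}\label{eq:home}
\text{the $d_{h,\rho_\ell}$-ball of radius $\delta_0$ about $v$ lies in the level-$\ell$ cell of $v$ in its home.}
\end{equation}

\noindent\emph{The pooling rule.}
Each pair $(v,a)$ with $x_{v,a}>0$ creates a packet with its own report, in the home of $v$. Then come stages $\ell=1,\dots,L$, of $h$ rounds each.
\begin{quote}
In stage $\ell$, a packet of mass $z$ is \textbf{absorbed} where it stands if $g(z)<\rho_\ell$. Otherwise it travels to the leader of its level-$\ell$ cell along a shortest $d_{h,\rho_\ell}$-path. There it merges with the other arriving packets of the same arm and hierarchy.
\end{quote}
All packets left after stage $L$ are absorbed. The contributors to an absorbed packet form a pool, and its report returns to them along the same paths. So $\Lambda=2L+1$ suffices. \textsc{Hierarchical Absorption} (\textsc{HA}) is pooled elimination with this rule. It depends on $\gG,w,K,T$, but not on the placement.

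\subsection{Group Regret and Communication Bound of \textsc{HA}}

\begin{definition}
For $h,n>0$, let $\nu(h,n)$ be the largest total mass of an $h$-allocation in which, for every arm, each closed unit ball of $d_{h,g(n)}$ carries mass at most $n$. Define
\[
\Phi_w(\bK,T)=\sup_{0<h\le T,\ n>0}\ g(n)\,\frac{\nu(h,n)}{n}.
\]
\end{definition}

Informally, $\nu(h,n)/n$ counts groups that each collect $n$ samples of one arm within $h$ rounds, and that are too far apart, in time or in price, to help one another. Each group costs $g(n)$.

The quantity $\Phi$ is monotone in $\bK$. Taking $(h,n)=(1/2,1)$ gives $\Phi\ge N_0/2$. Pairs with $h<1/2$ or $n<1/(2K)$ give at most $N_0/2$, and $n>NT$ is no better than $n=NT$. Rounding $h$ and $n$ down to powers of two shrinks the balls and keeps $x/2$ feasible. Hence $O(L^2)$ linear programs of polynomial size determine $\Phi$ within a factor two.

\begin{lemma}\label{lem:absorb}
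Run the pooling rule on any $h$-allocation. The sum of $g(z)$ over the resulting pools, plus the sum of the prices of all paths travelled in the $L$ stages, is $O(L^4)\,\Phi_w(\bK,h)$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For all $\gG,w,\bK,T$ and every instance under $\bK$, \textsc{HA} has cost $J=O(L^{10})\,\Phi_w(\bK,T)$.
\end{theorem}

Both proofs are in Appendix~\ref{app:upper}.

\section{Regret Lower Bounds}

\begin{theorem}\label{thm:lower}
For all $\gG,w,\bK,T$, we have $\OPT_w(\bK,T)=\Omega(L^{-3})\,\Phi_w(\bK,T)$, even for Gaussian rewards. Consequently $\OPT_w=\widetilde\Theta(\Phi_w)$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, shows that each group counted by $\Phi$ must either suffer its regret or exchange a constant amount of information with the rest of the network.

\begin{corollary}\label{cor:frontier}
Suppose some protocol has regret at most $R$ and sends at most $B>0$ bits in expectation, on every instance under $\bK$. Then on all these instances, \textsc{HA} with $w\equiv R/B$ has regret $O(L^{13}R)$ and sends $O(L^{13}B)$ bits in expectation.
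\end{corollary}
\begin{proof}
For these prices $\OPT_w\le 2R$, so the cost of \textsc{HA} is $O(L^{13}R)$.
\end{proof}

The competitor may be flooding, \textsc{FwA}, gossip, or a coding scheme designed for the particular network and placement. We next consider arm sets that are fixed and public.

\begin{theorem}\label{thm:fixed}
If every nonempty $\gK_v$ has between $2$ and $\kappa$ arms, then
$\FIX_w(\bK,T)=\Omega(\kappa^{-1}L^{-5})\,\Phi_w(\bK,T)$.
\end{theorem}

So for small arm sets the two benchmarks nearly agree, and \textsc{HA} is near-optimal for both. For general sets, no efficiently computable formula describes $\FIX$ unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
For each fixed $0<\eta<1/2$, approximating $\FIX_w(\bK,T)$ within a factor $K^{1/2-\eta}$ is NP-hard, even when $w\equiv0$ and $N,T$ are polynomial in $K$.
\end{theorem}

These two theorems are proved in Appendix~\ref{app:fixed}.

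\subsection{Two Examples}

Let $w\equiv\lambda>0$ and $T\ge\max\{N,K\}$. Unit balls have hop radius $r=(1/h+\lambda/g(n))^{-1}$. If the owners of each arm lie in a connected set of $m$ nodes, then $O(1+m/r)$ balls cover them. Hence $\nu\le\min\{Nh,O(Kn(1+m/r))\}$, and $g(n)^2\le n$ gives
\begin{equation}\label{eq:exup}
\Phi=O\big(\lambda Km+\sqrt{NKT}\big).
\end{equation}
Suppose instead that every agent has $\kappa\ge2$ arms and that owners of the same arm are at least $s$ hops apart. Take $h=T$, $n=\min\{T/\kappa,g^{-1}(\lambda s/2)\}$ and $x\equiv n$. Each ball contains at most one owner of each arm, so
\begin{equation}\label{eq:exlow}
\Phi\ge N\kappa\min\big\{\sqrt{T/\kappa},\ \lambda s/2\big\}.
\end{equation}

\noindent\emph{The price of heterogeneity.}
Take $\gK_v=[K]$, so that all arm sets are possible. On every connected graph, \eqref{eq:exup} with $\lambda=\sqrt{T/(NK)}$ shows that $\widetilde O(NK)$ bits give the centralized regret $\widetilde O(\sqrt{NKT})$. By \eqref{eq:exlow} with $\lambda=\sqrt{T/K}$, every protocol, in the worst case, either sends $\widetilde\Omega(NK)$ bits or has the regret $\widetilde\Omega(N\sqrt{KT})$ of isolated agents. For identical arm sets and a server, the threshold is $\widetilde\Theta(N)$~\cite{WHCW}.

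\medskip\noindent\emph{The effect of placement.}
Split a cycle into $K/2$ equal groups, each with its own two arms. If the groups are arcs, then $m=2N/K$, and $\widetilde O(N)$ bits give regret $\widetilde O(\sqrt{NKT})$. If they are interleaved periodically, then $s=K/2$. By Theorem~\ref{thm:fixed} with $\lambda=\sqrt T/K$, every protocol then sends $\widetilde\Omega(NK)$ bits or has regret $\widetilde\Omega(N\sqrt T)$, even if it knows the placement.

\section{Link Congestion}

Now let link $e$ carry at most $b_e$ bits per round in each direction, where $b_e$ is a positive integer. This includes the CONGEST model. Let $R^*_b(\bK,T)$ be the minimax regret, over instances under $\bK$, of protocols that obey these limits.

Consider the following linear program. It has a variable $u_v\ge0$ for each learner, and a variable $y_{a,F}\ge0$ for each arm $a$ and each rooted subtree $F$ of $\gG$ of depth at most $h$.
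\begin{align*}
\psi(h,n)=\min\quad&\sqrt n\sum_{a,F}y_{a,F}+\frac h{\sqrt n}\sum_vu_v\\
\text{s.t.}\quad&u_v+\sum_{F\ni v}y_{a,F}\ge1\quad\text{for each learner $v$ and $a\in\gK_v$},\\
&\sum_a\sum_{F\ni e}y_{a,F}\le b_eh\quad\text{for each link $e$}.
\end{align*}
Here $y$ opens aggregation trees, each paying for $n$ samples of one arm, and $u_v$ pays for leaving $v$ unserved for $h$ rounds. Let $\Psi_b=N_0+\max\psi(h,n)$, over integers $1\le h\le T$ and $1\le n\le2^L$.

\begin{theorem}\label{thm:band}
For all $\gG,b,\bK,T$,
\[
\Omega(L^{-14})\,\Psi_b\ \le\ R^*_b(\bK,T)\ \le\ O(L^{10})\,\Psi_b .
\]
The upper bound is attained by pooled elimination on trees and a schedule fixed in advance from $\gG,b,\bK,T$.
\end{theorem}

The bandwidths are the same on both sides. Thus interaction, adaptive routing and network coding together improve the minimax regret by at most a polylogarithmic factor. The proof is in Appendix~\ref{app:band}.

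\section{Conclusion}

The packing quantity $\Phi$ governs the trade-off between regret and communication on every network, and a local absorption rule attains it. We have not optimized the logarithmic exponents, and the bounds are worst-case over the means, so they do not give gap-dependent constants. Unlike \textsc{FwA}, our protocols preprocess a known, static graph. Whether comparable guarantees hold on unknown or changing graphs is open.

\begin{thebibliography}{99}\small
\bibitem{ALGY} S. Amani, T. Lattimore, A. Gy\"orgy, L. F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. arXiv:2205.13170.
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{BLM} I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. NeurIPS 2025. arXiv:2411.06501.
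\bibitem{Bartal} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
\bibitem{BG} M. Blanchard, V. Goyal. Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313.
\bibitem{DS} A. Das Sarma et al. Distributed verification and hardness of distributed approximation. \emph{SIAM J. Comput.}, 2012.
\bibitem{EMM} E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
\bibitem{HHZ} B. Haeupler, D. E. Hershkowitz, G. Zuzic. Tree embeddings for hop-constrained network design. STOC 2021. arXiv:2011.06112.
\bibitem{HWZ20} B. Haeupler, D. Wajc, G. Zuzic. Network coding gaps for completion times of multiple unicasts. FOCS 2020.
\bibitem{HWZ21} B. Haeupler, D. Wajc, G. Zuzic. Universally-optimal distributed algorithms for known topologies. STOC 2021. arXiv:2104.03932.
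\bibitem{KZ} N. Karpov, Q. Zhang. Communication-efficient collaborative best arm identification. arXiv:2208.09029.
\bibitem{LSY} J. Lee, L. Schmid, S.-Y. Yun. Flooding with absorption: an efficient protocol for heterogeneous bandits over complex networks. OPODIS 2023. arXiv:2303.05445.
\bibitem{LMR} F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 1994.
\bibitem{MC} E. Makridis, T. Charalambous. Cooperative bandit learning in directed networks with arm-access constraints. arXiv:2603.22881.
\bibitem{WHCW} Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. ICLR 2020. arXiv:1904.06309.
\bibitem{Yang22} L. Yang, Y.-Z. J. Chen, M. Hajiesmaili, J. C. S. Lui, D. Towsley. Distributed bandits with heterogeneous agents. arXiv:2201.09353.
\bibitem{Yang23} L. Yang, X. Wang, M. Hajiesmaili, L. Zhang, J. C. S. Lui, D. Towsley. Cooperative multi-agent bandits: distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314.
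\bibitem{Zuck} D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 2007.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper} -- Upper Bound}\label{app:upper}

The pools of \textsc{HA} partition the support of $x$, so the loss of a slot is the sum of $g(z)$ over its pools. By Lemma~\ref{lem:absorb} this is $O(L^4\Phi)$. Lemma~\ref{lem:learn}, with $\Lambda=2L+1$ and $N_0\le2\Phi$, gives $R=O(L^{10}\Phi)$. In each of the $O(L^3)$ slots, every path carries $O(L)$ bits up and down. Lemma~\ref{lem:absorb} therefore also gives $B_w=O(L^8\Phi)$. It remains to prove the two lemmas.

\subsection{Proof of Lemma~\ref{lem:learn}}

Condition on the history before a slot, which determines the pools. The sample count of a pool of mass $z$ is a sum of independent Bernoulli variables with total mean at least $z$. The rounded rewards are sub-Gaussian with variance proxy at most $2$. Suppose $z\ge c^2L$. By the Chernoff and Hoeffding bounds, except with probability $3e^{-c^2L/8}$, the count is at least $z/2$ and the average is within $c\sqrt{L/z}$ of $\mu_a$. The reward sum then has absolute value at most $2NT$, so its residue determines it. If $z<c^2L$, every estimate in $[0,1]$ has this accuracy.

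At most $NKT$ reports are used. For large $c$, with probability at least $1-1/(NT)$, every learner has $|\hat\mu_a-\mu_a|\le r(j_a)$ at all times. The failure event adds at most $1\le N_0$ to the regret, so assume it does not occur. Then best arms are never deleted.

Fix a learner $v$. The \emph{level of a slot} is the common level $j$ of the arms in $W_v$. It never decreases, and it is less than $L$ because masses are at most $NT$. Each arm in $W_v$ has survived comparison with a best arm, whose level is at least $j$. So the regret per round is at most $4r(j)$. This also holds in the first slot, since $r(0)\ge1$.

Call a completed slot \emph{slow} if afterwards the level is unchanged and $|W_v|$ exceeds half its previous value. While the level is constant, $W_v$ can only shrink. Hence at most $\log_2K+1\le L$ completed slots of each level are not slow.

In a slow slot with level $j$ and parameter $h$, more than half of the arms of $W_v$ have $z_{v,a}<2^{j+1}$. Each has mass at least $h/(2|W_v|)$. So $v$ contributes at least $h2^{-j/2}/6$ to the loss. Consider the run of non-slow slots that follows it, including possibly the final incomplete slot. The run has at most $L^2+1$ slots, so their parameters are at most $2h$. Their levels are at least $j$, with at most $L+1$ slots per level. The regret of $v$ in the slow slot and this run is thus at most
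\[
O(\Lambda hL)\sum_{j'\ge j}r(j')=O(\Lambda L^{3/2})\,h2^{-j/2}.
\]
The run before the first slow slot has $h=1$ throughout and costs $O(\Lambda L^{3/2})$. Summing over learners and over the $O(L^3)$ slots gives $R=O(\Lambda L^{3/2})(N_0+L^3D)$. \qed

\subsection{Proof of Lemma~\ref{lem:absorb}}

Fix a hierarchy. Let $P_\ell$ be the number of unabsorbed packets just after the merging in stage $\ell$, and let $P_0$ be the initial number. Each of these packets is next either absorbed with $g(z)\le2\rho_\ell$, or sent along a path of price at most $2\rho_\ell$. For $\ell=L$ this uses $g(z)\le NT\le\rho_L$. So the hierarchy contributes at most $\sum_{\ell=0}^L2\rho_\ell P_\ell$. Over all hierarchies, the terms with $\ell=0$ total at most $2\rho_0KN_0=N_0\le2\Phi_w(\bK,h)$.

Fix $\ell\ge1$. Each of the $P_\ell$ packets has mass $z\ge g^{-1}(\rho_\ell)$, and there is at most one for each arm and level-$\ell$ cell. Put
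\[
h'=\delta_0h/2,\qquad n'=g^{-1}(\delta_0\rho_\ell/2)\le(\delta_0/2)\,g^{-1}(\rho_\ell),
\]
where we used $g^{-1}(y)=\max\{y,y^2\}$. Multiply the contributions to each packet by $n'/z\le\delta_0/2$, and discard all other mass. The result is an $h'$-allocation of total mass $n'P_\ell$.

Since $d_{h',g(n')}=(2/\delta_0)\,d_{h,\rho_\ell}$, a unit ball of $d_{h',g(n')}$ has $d_{h,\rho_\ell}$-diameter at most $\delta_0$. By~\eqref{eq:home}, all contributors in the ball lie in one level-$\ell$ cell. So the ball carries mass at most $n'$ for each arm. It follows that
\[
\Phi_w(\bK,h)\ge g(n')P_\ell=\delta_0\rho_\ell P_\ell/2 .
\]
Sum over $L$ levels and $L$ hierarchies, and recall that $\delta_0=\Theta(L^{-2})$. \qed

\section{Proof of Theorem~\ref{thm:lower} -- Lower Bound}\label{app:lower}

\subsection{Moving Cuts}

Let $d=d_{h,\rho}$ with $h\le T$, let $0<\delta\le1$, and suppose $\tau=\lfloor\delta h/4\rfloor\ge1$. Let $(U_C)_C$ be nonempty node sets whose closed $\delta$-neighborhoods are pairwise disjoint. For $\theta\in[0,\delta/2]$ and $1\le t\le\tau$, call a pair $(u,t)$
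\[
\text{\emph{inner} for $C$ if }\ d(u,U_C)+t/h\le\theta+\delta/2,\qquad
\text{\emph{outer} for $C$ if }\ d(u,U_C)-t/h>\theta .
\]
Every pair is inner or outer, possibly both, because $2t/h\le\delta/2$. Both regions shrink with time. Inner nodes lie within distance $\delta$ of $U_C$. Nodes of $U_C$ are always inner and never outer.

The string sent from $u$ to $u'$ in round $t<\tau$ \emph{crosses} for $C$ if $(u',t+1)$ is inner and $(u,t)$ is not, or if $(u',t+1)$ is outer and $(u,t)$ is not. By induction on $t$, one party can simulate all inner pairs and another all outer pairs, exchanging only the crossing strings. Each party needs only the arm sets and rewards at its own pairs.

\begin{lemma}\label{lem:cut}
Fix a deterministic protocol and a prior over instances, and let $B_w$ be the average communication price. For some $\theta$, the sum $\gH$, over all $C$, of the entropies of the strings that cross for $C$ satisfies
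\[
\gH\le O\Big(\frac L{\delta\rho}\Big)B_w+\frac1{100NKT}.
\]
\end{lemma}
\begin{proof}
Choose $\theta$ uniformly, and let $e=\{u,u'\}$. Each kind of crossing confines $\theta$ to an interval of length at most $d(u,u')-1/h\le w_e/\rho$. So it has probability at most $2w_e/(\delta\rho)$. The first kind needs $u'$, and the second needs $u$, to lie within $\delta$ of $U_C$. Hence, for a given string, each kind is possible for at most one $C$.

Let $M=400N^3KT^2$. The weights $(2M)^{-|Z|}$ of all bit strings $Z$ sum to $(1-1/M)^{-1}$. By Gibbs' inequality, a random string has entropy at most $\E|Z|\ln(2M)+2/M$. This accounts for information conveyed by silence. Sum over the at most $N^2T$ strings and average over $\theta$.
\end{proof}

\subsection{The Hard Prior}

Fix a protocol with worst-case cost $J<\infty$. If each learner keeps two arms and the means are independent and uniform on $\{0,1\}$, round one alone gives
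\begin{equation}\label{eq:first}
J\ge N_0/4 .
\end{equation}
Fix $h\le T$ and $n\le NT$. Write $\rho=g(n)$, $\nu=\nu(h,n)$ and $\varphi=\rho\nu/n$, and let $x$ attain $\nu$. We must show $J=\Omega(\varphi/L^3)$.

By Fact~\ref{fact:pad}, for some $\delta=\Theta(1/L)$ there is a partition into parts of $d_{h,\rho}$-diameter at most $1$ in which $\delta$-padded learners hold mass at least $\nu/2$. Discard the other mass. Each part lies in a unit ball, so each pair $(C,a)$ of a part and an arm has mass at most $n$. If $\delta h<4$, then $\varphi\le hN_0=O(L)J$ and we are done. Otherwise $\tau=\lfloor\delta h/4\rfloor\ge\delta h/8$.

Put $q=\min\{h,n\}$, $k=\lceil h/q\rceil$ and $m=\lceil n/q\rceil$. Join each padded learner $v\in C$ to the pairs $(C,a)$ with $a\in\gK_v$. In this bipartite graph, $x/q$ has entries at most $1$, degrees at most $k$ at learners, and degrees at most $m$ at pairs. These constraints define an integral polytope. So some subgraph with the same degree bounds has at least $\nu/(2q)$ edges.

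Color each arm \emph{target} or \emph{reference} uniformly at random. Keep an edge $(v,(C,a))$ if $a$ is a target and $v$ owns a reference arm. Each edge survives with probability at least $1/4$. Fix a coloring that keeps at least $\nu/(8q)$ edges. A \emph{group} is a pair $i=(C,a)$ with a surviving edge. Its \emph{members} are its neighbors, and $m_i\le m$ is their number. Let $U_C$ be the set of all members of groups in $C$. Its $\delta$-neighborhood lies in $C$. Set
\[
p=\frac1{64k},\qquad \varepsilon=\frac{\rho}{4n},\qquad n_i=p\tau m_i .
\]
From $m/k\le2n/h$ and $kq\le2h$ we get
\begin{equation}\label{eq:ni}
n_i\le n,\qquad \varepsilon\sqrt{n_i}\le\frac14,\qquad \sum_in_i\ge\frac{p\tau\nu}{8q}=\Omega(\delta\nu).
\end{equation}

Define a random triple $(D,S,Y)$ as follows.
\begin{center}
\begin{tabular}{cccc}
$D$ & probability & $S$ & $Y$\\\hline
$1$ & $(1-p)/2$ & uniform bit & $0$\\
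$2$ & $(1-p)/2$ & $0$ & uniform bit\\
$*$ & $p$ & $1$ & $1$
\end{tabular}
\end{center}
Each target arm $a$ independently draws $Y_a$ from the law of $Y$. It is \emph{good}, with mean $1/2+\varepsilon$, if $Y_a=1$, and \emph{bad}, with mean $1/2-\varepsilon$, otherwise. Reference arms have mean $1/2$. Rewards are Gaussian with variance $1$. Given all the $Y_a$, each group $i=(C,a)$ independently draws $(D_i,S_i)$ from the conditional law given $Y=Y_a$.

An agent in $U_C$ receives one fixed reference arm, and the arm of each of its groups $i$ with $S_i=1$. All other agents receive no arms. Groups in the same part have different arms, so \emph{within each part their triples are independent copies of $(D,S,Y)$}.

Fix the protocol's random bits so that its average cost under this prior is at most $J$. From now on $R$ and $B_w$ are averages under the prior. Choose $\theta$ by Lemma~\ref{lem:cut}. Let $\Pi_C$ be the list of strings that cross for $C$, and let $D_C$ list the variables $D_i$ of the groups in $C$. For $i=(C,a)$, put $I_i=I(S_i,Y_a;\Pi_C\mid D_C)$. The pairs $(S_i,Y_a)$ in one part are independent given $D_C$. Therefore
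\begin{equation}\label{eq:sum}
\sum_iI_i\le\sum_CH(\Pi_C)\le\gH .
\end{equation}

\subsection{Each Group Pays in Regret or in Information}

Fix $i=(C,a)$. Let $E$ be the event that the members of $i$ pull $a$ at most $n_i$ times in total during the first $\tau$ rounds. Let $\PP_{sy}$ denote probability given $(S_i,Y_a)=(s,y)$.

\begin{lemma}\label{lem:info}
$\PP_{10}(E^c)+\PP_{11}(E)\ge\frac12-41I_i$.
\end{lemma}
\begin{proof}
Condition on $D_{-i}$, the variables $D_j$ of the other groups in $C$. We define a two-party protocol with private randomness, in which Alice has a bit $s$ and Bob has a bit $y$.

Alice sets $S_i=s$ and draws $S_j$ given $D_j$ for the other groups in $C$. She simulates the inner pairs, where only agents of $U_C$ have arms. She knows the means of their target arms other than $a$: a present arm is good if $D_j=*$ and bad if $D_j=1$. She generates their rewards from $a$ \emph{as if $a$ were bad}.

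Bob sets $Y_a=y$ and draws $Y$ given $D_j$ for the other groups in $C$. He then draws the remaining means and the arm sets of the other parts from their conditional law. He simulates the outer pairs. The parties exchange the crossing strings.

Let $Q_{sy}$ be the law of this simulation, and $\pi_{sy}$ the law of its transcript. For $(s,y)\neq(1,1)$, the simulation has exactly the law of the real execution given $D_{-i}$ and $(S_i,Y_a)=(s,y)$. For $(1,1)$, it differs only in the mean of the rewards that members of $i$ get from $a$. Order these rewards by round and agent. The event $E$ is determined by the first $\lfloor n_i\rfloor$ of them together with the remaining randomness. Pinsker's inequality and~\eqref{eq:ni} give
\begin{equation}\label{eq:fake}
|\PP_{11}(E\mid D_{-i})-Q_{11}(E)|\le\varepsilon\sqrt{n_i}\le1/4 .
\end{equation}

We now use the cut-and-paste argument of~\cite{BJKS}. A transcript $\omega$ occurs exactly when each party's private data is consistent with it. So $\pi_{sy}(\omega)=f_s(\omega)f'_y(\omega)$ for some functions $f_s,f'_y$. Write $\Delta(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2$, and put $\Delta_1=\Delta(\pi_{00},\pi_{10})$ and $\Delta_2=\Delta(\pi_{00},\pi_{01})$. The product form gives
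\[
\Delta(\pi_{00},\pi_{11})=\Delta(\pi_{10},\pi_{01})\le\Delta_1+\Delta_2 .
\]
Alice can decide $E$, and given $s$ and the transcript, the law of her private data does not depend on $y$. Total variation is at most $\Delta$, so
\begin{equation}\label{eq:tv}
|Q_{10}(E)-Q_{11}(E)|\le\Delta(\pi_{10},\pi_{11})\le2\Delta_1+\Delta_2\le\tfrac14+5(\Delta_1^2+\Delta_2^2).
\end{equation}
The last step uses $t\le1/4+t^2$ and the Cauchy--Schwarz inequality.

Relative entropy is at least $\Delta^2$. By the triangle inequality, a uniform bit that selects between $\pi$ and $\pi'$ therefore has mutual information at least $\Delta(\pi,\pi')^2/4$ with the outcome. The cases $D_i=1$ and $D_i=2$ yield
\[
I_i\ge\frac{1-p}8\,\E[\Delta_1^2+\Delta_2^2],
\]
with the expectation over $D_{-i}$. Average \eqref{eq:fake} and \eqref{eq:tv} over $D_{-i}$, and use $40/(1-p)\le41$.
\end{proof}

We charge regret in the first $\tau$ rounds to $i$ in two ways. Charge $\varepsilon$ whenever a member pulls $a$ and $a$ is bad. Charge $\varepsilon$ whenever $a$ is the only good arm in a member's actual set and that member does not pull it. A pull that is charged twice has regret $2\varepsilon$, so the total charge is at most the regret.

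The event $(S_i,Y_a)=(1,0)$ has probability $(1-p)/4\ge1/5$. The event $(1,1)$ has probability $p$, and given it, a member has another good arm with probability at most $kp=1/64$. Since $n_i=p\tau m_i$, the expected charge to $i$ is at least
\begin{align*}
&\frac{\varepsilon n_i}5\,\PP_{10}(E^c)+\varepsilon p\Big[(\tau m_i-n_i)\PP_{11}(E)-\frac{\tau m_i}{64}\Big]\\
&\qquad\ge\varepsilon n_i\Big[\frac{\PP_{10}(E^c)+\PP_{11}(E)}5-\frac1{64}\Big]\ \ge\ \varepsilon n_i\Big[\frac1{12}-9I_i\Big].
\end{align*}
Sum over groups, using \eqref{eq:ni}, \eqref{eq:sum} and $\varepsilon n_i\le\rho/4$. This gives $R\ge\Omega(\delta\varphi)-\frac94\rho\gH$. By Lemma~\ref{lem:cut} and $\rho\le NT$,
\[
R+O(L/\delta)B_w+1\ge\Omega(\delta\varphi).
\]
By \eqref{eq:first}, $1\le4J$. Hence $J=\Omega(\delta^2\varphi/L)=\Omega(\varphi/L^3)$. \qed

\section{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:hard} -- Fixed Arm Sets}\label{app:fixed}

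\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $J$ be the worst-case cost of a protocol. With independent means equal to $1$ with probability $1/\kappa$ and to $0$ otherwise, round one gives $J\ge N_0/(2\kappa)$. Take $h,n,\rho,\varphi,\delta$, the partition and the padded mass as in Appendix~\ref{app:lower}. Put $\delta'=\delta/L$. If $\delta'h<4$, then $\varphi\le hN_0=O(\kappa L^2)J$. Otherwise let $\tau=\lfloor\delta'h/4\rfloor\ge\delta'h/8$.

We can no longer remove arms from nearby agents, so we find a radius at which they are few. Let $i=(C,a)$ have padded mass $z_i\in(0,n]$. Let $m_i(j)$ be the number of owners of $a$ within distance $j\delta'$ of the padded learners of $C$. Since $m_i(0)\ge1$ and $m_i(L)\le N<2^L$, some $j<L$ has $m_i(j+1)\le2m_i(j)$. Let $m$ be the power of two with $m\le m_i(j)<2m$. Then $z_i\le2hm$, so
\[
z_i\rho/n\le g(z_i)\le\min\{\rho,\sqrt{2hm}\}.
\]
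There are at most $L^2$ choices of $(j,m)$. One of them is therefore shared by $P$ pairs, which we call \emph{selected}, where
\begin{equation}\label{eq:P}
P\min\{\rho,\sqrt{2hm}\}\ge\varphi/(2L^2).
\end{equation}
Let $U_C$ be the set of nodes within distance $j\delta'$ of the padded learners of $C$. Its $\delta'$-neighborhood lies in $C$. For a selected pair $(C,a)$, arm $a$ has between $m$ and $2m$ owners in $U_C$, and at most $4m$ owners in this neighborhood.

Let $\varepsilon=1/(8\sqrt{m\tau})$. Make each arm a target independently with probability $1/\kappa$. Targets have mean $1/2\pm\varepsilon$ with independent uniform signs, and other arms have mean $1/2$. Rewards are Gaussian with variance $1$. Fix the protocol's random bits as before, and apply Lemma~\ref{lem:cut} with $\delta'$.

Condition on the set of targets. The \emph{view} of $C$ consists of the signs of the targets not selected in $C$, the rewards at inner pairs, and the strings that cross into the inner region. It determines all actions at inner pairs. For selected $i=(C,a)$ with $a$ a target, let $I_i$ be the mutual information between the sign of $a$ and this view.

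The signs are independent, so the sum of $I_i$ within $C$ is at most their joint information with the view. Expand that by the chain rule in time order. A string contributes at most its entropy. A reward from a selected target contributes at most $\varepsilon^2/2$, by comparison with $\mathcal N(1/2,1)$. Other rewards contribute nothing. Averaging over the set of targets gives
\[
\E\sum_iI_i\le\gH+\frac P\kappa\cdot4m\tau\cdot\frac{\varepsilon^2}2=\gH+\frac P{32\kappa}.
\]

For a selected pair $(C,a)$, call an owner $v\in U_C$ of $a$ \emph{tested} if $a$ is its only target. This has probability at least $1/(e\kappa)$, and an agent is tested for at most one pair. In each round, a tested agent's decision whether to pull $a$ is a guess of the sign of $a$. A wrong guess costs $\varepsilon$, because the agent has a second arm. By Fano's and Pinsker's inequalities, the guess is wrong with probability at least $1/2-\sqrt{I_i/2}\ge1/4-I_i/2$. Hence
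\[
R\ge\tau\varepsilon\Big[\frac{Pm}{4e\kappa}-m\,\E\sum_iI_i\Big]\ge\frac{\sqrt{m\tau}}8\Big[\frac P{20\kappa}-\gH\Big].
\]
If $\gH\le P/(40\kappa)$, then $R=\Omega(P\sqrt{hm}/(\kappa L))$. Otherwise Lemma~\ref{lem:cut} gives $B_w=\Omega(P\rho/(\kappa L^3))$. In both cases \eqref{eq:P} gives $J=\Omega(\varphi/(\kappa L^5))$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $\Gamma$ be a graph on $[k]$ with independence number $\alpha$. It is NP-hard to distinguish $\alpha\ge k^{1-\eta/3}$ from $\alpha\le k^{\eta/3}$~\cite{Zuck}.

Use arms $0,1,\dots,k$, horizon $T=k$ and prices $w\equiv0$. Learner $i\in[k]$ owns arm $i$ and the set $O_i$ consisting of arm $0$ and the neighbors of $i$ in $\Gamma$. For each $a\in O_i$, attach to learner $i$ a set of $k^2$ leaves that own only $a$. Chain the learners together by paths of $k$ relays, so that they cannot hear one another within the horizon. Here $L=O(\log k)$. We claim that
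\[
\Omega(\alpha\sqrt k)\le\FIX\le O(k\sqrt{\alpha L}).
\]
The two cases then differ by a factor $\Omega(k^{1/2-\eta/2}/\sqrt{\log k})$, which proves the theorem.

For the lower bound, take a maximum independent set. Give its arms Gaussian rewards with means $1/2\pm1/(4\sqrt k)$ and independent uniform signs. Give arm $0$ mean $1/2$ and the other arms mean $0$. A learner in the set learns about its own sign only from its at most $k$ pulls. By Pinsker's inequality it errs in each round with probability at least $3/8$, so its regret is $\Omega(\sqrt k)$.

For the upper bound, let $\beta_i=\max_{a\in O_i}\mu_a$. The accuracy statements below all hold except with probability $k^{-2}$. After round one, the leaves give learner $i$ every mean in $O_i$ within $\xi=O(\sqrt L/k)$. Let $\hat\beta_i$ be the largest estimate. The learner pulls arm $i$ up to $\alpha$ times, with a confidence interval of width $O(\sqrt{L/s})$ after $s$ pulls. It switches permanently to the empirically best arm of $O_i$ as soon as the interval lies below $\hat\beta_i$. After $\alpha$ pulls it also switches, unless the interval lies above $\hat\beta_i$.

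If $\mu_i\le\beta_i$, its regret is $O(k\xi+\sum_{s\le\alpha}\sqrt{L/s})=O(\sqrt{\alpha L})$. If $\mu_i>\beta_i$, it switches only when $\mu_i-\beta_i=O(\sqrt{L/\alpha})$, so its regret is $O(k\sqrt{L/\alpha})$. Learners of the second kind form an independent set in $\Gamma$, so there are at most $\alpha$ of them. The total is $O(k\sqrt{\alpha L})$. \qed

\section{Proof of Theorem~\ref{thm:band} -- Link Congestion}\label{app:band}

\subsection{Upper Bound}

Fix a slot parameter $h$ and $n\in\{2,4,\dots,2^L\}$, and take an optimal solution $(y,u)$ for $\psi(h,n)$. For a large constant $c'$, select each $(a,F)$ independently with probability $\min\{1,c'Ly_{a,F}\}$. As in~\cite{LMR}, give it an independent uniform delay in $\{1,\dots,h\}$. After this delay, the tree adds up its learners' reports on $a$ toward the root, one depth per step, and sends the total back down. This takes at most $3h$ steps and uses each tree link in two distinct steps.

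The following three properties hold together with positive probability, and we fix such an outcome.
\begin{enumerate}
\item If $u_v\le1/2$ and $a\in\gK_v$, some selected tree for $a$ contains $v$. Each pair fails with probability at most $e^{-c'L/2}$.
\item The number $P_n$ of selected trees is at most $4c'L\sum y_{a,F}$. By Markov's inequality this fails with probability at most $1/4$.
\item Each link $e$ carries $O(Lb_e)$ reports in each step. The mean is at most $2c'Lb_e$ and $b_e\ge1$, so Chernoff and union bounds apply.
\end{enumerate}
Run the schedules for all $L$ values of $n$ together. A step puts $O(L^3b_e)$ bits on link $e$, so it fits in $O(L^3)$ rounds. This is a pooling rule with $\Lambda=O(L^3)$ that obeys the bandwidth limits.

Consider any $h$-allocation $x$. If $x_{v,a}>0$, $z_{v,a}<n$ and $u_v\le1/2$, then $(v,a)$ belongs to one of the $P_n$ pools, and that pool has mass less than $n$. So the pairs with $z_{v,a}<n$ have total mass at most $nP_n+2h\sum_vu_v=O(L\sqrt n)\,\psi(h,n)$. For the least $n\in\{2,4,\dots,2^L\}$ exceeding $z_{v,a}$, we have $\min\{1,z_{v,a}^{-1/2}\}\le\sqrt{2/n}$. Summing over $n$, the loss is $O(L^2\Psi_b)$. Lemma~\ref{lem:learn} gives regret $O(L^{10}\Psi_b)$.

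\subsection{Lower Bound}

The argument for~\eqref{eq:first} gives $N_0\le4R^*_b$. Fix $h,n\ge1$, and let $Q=c''L^7$ for a large constant $c''$. If $h<Q$, the solution $u\equiv1$ gives $\psi(h,n)\le QN_0\le4QR_b^*$. So assume $h\ge Q$.

By duality, there are $\beta_{v,a}\ge0$ and $w_e\ge0$ with
\[
\psi(h,n)=\sum_{v,a}\beta_{v,a}-h\sum_eb_ew_e,\qquad \sum_a\beta_{v,a}\le\frac h{\sqrt n},\qquad\sum_{v\in F}\beta_{v,a}\le\sqrt n+w(F),
\]
for all learners $v$, arms $a$ and trees $F$ of depth at most $h$. Here $w(F)=\sum_{e\in F}w_e$.

Put $h_0=\lceil h/Q\rceil\le2h/Q$. Then $x=\sqrt n\,\beta/Q$ is an $h_0$-allocation. Run the pooling rule of \textsc{HA} on $x$, with parameter $h_0$ and prices $w/Q$. The paths travelled by a pool's packets contain a tree $F$ that spans its members and has depth at most $Lh_0\le h$. If the pool has mass $z$, the sum of $\beta$ over it is at most
\[
\min\{Qz/\sqrt n,\ \sqrt n+w(F)\}\le\min\{Qz,\sqrt{Qz}\}+w(F)\le Q\big(g(z)+w(F)/Q\big).
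\]
The pools partition the support of $\beta$. By Lemma~\ref{lem:absorb} and Theorem~\ref{thm:lower}, for an absolute constant $c_1$,
\[
\sum_{v,a}\beta_{v,a}\le O(QL^4)\,\Phi_{w/Q}(\bK,h_0)\le c_1QL^7\,\OPT_{w/Q}(\bK,h_0).
\]
A protocol that obeys the bandwidth limits and is stopped after $h_0$ rounds sends at most $2h_0b_e$ bits over $e$. Therefore $\OPT_{w/Q}(\bK,h_0)\le R^*_b+(2h_0/Q)\sum_eb_ew_e$, and
\[
\psi(h,n)\le c_1QL^7R^*_b+\Big(\frac{4c_1L^7}Q-1\Big)h\sum_eb_ew_e .
\]
For $c''\ge4c_1$ the last term is not positive. Hence $\Psi_b=O(L^{14})R^*_b$. \qed

\end{document}
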